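# AN ELEMENTARY PROOF OF THE CONCEPT-DICTIONARY ORACLE RATE

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of *Concept Envelope Model* bounds the excess penalized risk of a deep ReLU predictor fitted jointly with a sparse set of dictionary concepts. Its proof depends on two substantial results about deep networks: a uniform approximation theorem and a covering bound derived from VC theory. We give a proof that uses neither. The comparison network only has to be accurate at the sample points, where one ReLU layer executes a conditional affine instruction exactly. Approximation then reduces to checking a five-step program, and estimation reduces to a dimension count for polynomials. Beyond calculus, linear algebra, and elementary probability, we quote only symmetrization and the maximal inequality for finitely many Rademacher sums. The argument gives the full theorem for every smoothness $\alpha>0$, with an explicit logarithmic factor.

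## 1 Introduction

The Concept Envelope method (Anonymous, 2027) learns a subspace of a pretrained embedding together with a nonlinear predictor, while penalizing covariance between the subspace and its complement. Theorem 1 of that paper treats subspaces spanned by $s$ of $K$ dictionary atoms. For an $\alpha$-smooth oracle predictor, it gives excess risk of order $n^{-\alpha/(2\alpha+s)}$ up to logarithms, plus the costs of selecting the atoms and estimating the covariance.

The original proof is brief because its two difficult steps are taken from Kohler & Langer (2021). One says that fixed-width networks with $W$ parameters approximate a Hölder function uniformly to within order $W^{-2\alpha/s}$. The other says that their empirical entropy is of order $W^2$, up to logarithms. The first requires continuous networks to imitate discontinuous operations, and then to repair the errors near the jumps. The second passes from sign patterns of polynomials to VC dimension, and from VC dimension to covering numbers.

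Both steps become short when carried out on the sample. **An empirical minimizer can be compared with a network built after the data are seen, and on finitely many points a ReLU layer performs a discontinuous test without error.** No boundary errors remain to be repaired, and the network can be specified as an ordinary program.

**Contributions.** First, we replace the uniform approximation theorem by a finite-set statement, proved with one ReLU identity and one short program. Second, we count rounded network outputs directly, without VC dimension, packing theorems, or Bézout's theorem. Third, the resulting proof gives slightly more than the original statement: width $s+6$ suffices, the tail conditions are weaker, and only the nonparametric term carries an extra logarithmic factor.

**Relation to prior work.** Storing many values in the digits of one weight is the bit-extraction device of Bartlett et al. (1998). Yarotsky (2018) applied it to approximation, and later work extended it to higher smoothness (Yarotsky & Zhevnerchuk, 2020; Kohler & Langer, 2021; Lu et al., 2021; Siegel, 2023). The closest result to our Lemma 2 is Theorem 4.1 of Yarotsky & Zhevnerchuk (2020), which attains the same rate uniformly with width $2s+10$. We follow its plan of decoding local Taylor coefficients from packed weights. Nagler (2026) gives a sharp bounded-weight theorem and simplified proofs of the standard interpolation, decoding, product, and median-smoothing modules. These uniform results prove more than Lemma 2, and more than the oracle rate needs.

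Vardi et al. (2022) use a two-level table like ours to memorize finite data sets. Memorizing the sample itself would be too costly here, since $n\gg W^2$. Bitwise multiplication in networks appears in Liang & Srikant (2017) and Safran & Shamir (2017), and neurons are treated as registers by Kidger & Lyons (2020) and Bournez et al. (2026). Replacing a threshold by a steep ramp is folklore. Measuring approximation error at the design points is familiar from least-squares theory (Györfi et al., 2002).

For estimation, the reduction from activation patterns to polynomial signs follows Goldberg & Jerrum (1995); Bartlett et al. (2019) give refined bounds. Our Lemma 3 is a coarse form of the theorem of Warren (1968). Its proof uses the pure-power deformation from the critical point method (Basu et al., 2006) and a dimension count in the spirit of Rónyai et al. (2001). The covariance step is the argument of Anonymous (2027), repeated in full. What we add is the combination of these ideas into a short, complete proof.

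## 2 Comparison on the Sample

Let $(X_i,Y_i)_{i=1}^n$ be independent copies of $(X,Y)$. The vector $X\in\mathbb R^d$ has covariance $\Sigma_X$ and sample covariance $\widehat\Sigma_X$.

**Dictionary estimator.** Fix a dictionary of $K$ vectors in $\mathbb R^d$, and let $\mathcal A_s$ consist of the $s$-element index sets whose vectors are linearly independent. For $S\in\mathcal A_s$, let $Q_S\in\mathbb R^{d\times s}$ be a fixed orthonormal basis of their span, and put $P_S=Q_SQ_S^\top$. For a loss $\ell$ and a weight $\lambda\ge0$, set

$$
\begin{aligned}
\mathcal L_S(g)&=\mathbb E\,\ell\{Y,g(Q_S^\top X)\}+\lambda\,\mathcal C(P_S),
&\mathcal C(P)&=\|P\Sigma_X(I-P)\|_F^2,\\
\widehat{\mathcal L}_S(g)&=\frac1n\sum_{i=1}^n\ell\{Y_i,g(Q_S^\top X_i)\}+\lambda\,\widehat{\mathcal C}(P_S),
&\widehat{\mathcal C}(P)&=\|P\widehat\Sigma_X(I-P)\|_F^2.
\end{aligned}
$$

The oracle value is $M(S)=\inf_g\mathcal L_S(g)$, taken over measurable $g$ of finite risk. The estimator $(\widehat S,\widehat f)$ minimizes $\widehat{\mathcal L}_S(f)$ over $S\in\mathcal A_s$ and $f$ in a network class $\mathcal F_{n,s}$.

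**Network class.** Let $\sigma(t)=\max(t,0)$ act coordinatewise. A network of depth $L$ and width $r$ is a map

$$F_\theta=T_L\circ\sigma\circ T_{L-1}\circ\cdots\circ\sigma\circ T_0:\mathbb R^s\to\mathbb R,$$

where the $T_l$ are affine and every intermediate space is $\mathbb R^r$. The vector $\theta\in\mathbb R^W$ of weights and biases is unrestricted, and

$$W=(s+1)r+(L-1)r(r+1)+r+1.$$

Thus $W\asymp L$ at fixed width. We write $\mathcal F(L,r)$ for these networks with output clipped to $[-C_f,C_f]$. This is the clipped Kohler–Langer class used in the original proof.

**Programs.** A *program with $p$ registers* has a state $\rho\in\mathbb R^p$, initially an affine function of the input. It executes a fixed list of instructions of the form

$$\text{if }\phi(\rho)\ge0,\text{ add }\psi_1(\rho)\text{ and }\psi_2(\rho)\text{ to two specified registers, respectively},$$

where $\phi,\psi_1,\psi_2$ are affine. It returns an affine function of the final state. Any affine assignment to at most two registers, conditional or not, is one instruction. All loops below have fixed length and abbreviate lists of instructions.

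## 3 Theoretical Analysis

We state the rate and then compare the ingredients of the two proofs.

### 3.1 The Oracle Rate

Below, $S_\star$ is the oracle support, $W_n$ is the number of network parameters, and $\delta_n$ is the rate of covariance estimation in operator norm. The quantities $s$, $\alpha$, and the constants in the conditions are fixed, while $d$, $K$, and $\lambda$ may vary with $n$.

**Theorem 1** (Concept-dictionary oracle rate, with explicit logarithms)**.** *Let Conditions 1–5 of Appendix A.1 hold, let $W_n\asymp n^{s/(4\alpha+2s)}$, and put $\gamma=\alpha/2+2\alpha/s$. Then*

$$0\le\mathcal L_{\widehat S}(\widehat f)-M(S_\star)=O_p\Big(n^{-\frac{\alpha}{2\alpha+s}}(\log n)^{\gamma}+\sqrt{\frac{s\log K}{n}}+\lambda\{s\delta_n+s\delta_n^2\}\Big).$$

*When $K$ is at most polynomial in $n$ and $\lambda\delta_n\lesssim\sqrt{\log n/(sn)}$, this gives*

$$\mathcal L_{\widehat S}(\widehat f)-M(S_\star)=O_p\Big(n^{-\frac{\alpha}{2\alpha+s}}(\log n)^{\gamma}+\sqrt{\frac{s\log n}{n}}\Big).$$

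These are both conclusions of Theorem 1 of Anonymous (2027), with no suppressed factors. Appendix A contains the whole proof.

### 3.2 What the Argument Removes

Table 1 compares our proof with the existing route once its citations are expanded. Substituting a newer uniform approximation theorem changes the details of that route but keeps each of these steps.

*Table 1: Ingredients of the two arguments.*

| Step | Existing route | This paper |
|---|---|---|
| Discontinuous tests | Ramps and exceptional strips, repaired by shifted grids with a partition of unity or a median | One exact identity (Lemma 1) |
| Local polynomials | Separate localization, decoding, and product networks, composed with size bounds | One five-step program (Lemma 2) |
| Unbounded inputs | Truncation and a tail term | A cube containing the sample |
| Uniform deviation | Warren's theorem, a VC bound, and a VC-to-covering theorem | A direct count of rounded outputs (Lemmas 3 and 4) |

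## 4 Discussion

The exponent in Theorem 1 comes from two matching counts. A program of length about $R$ can choose among $R$ stored numbers and read any of $R$ entries packed into the chosen one. Up to logarithms, $W$ parameters therefore serve $W^2$ grid cells, which gives error $W^{-2\alpha/s}$. Conversely, the logarithm of the number of rounded output vectors is at most of order $W^2$, which gives deviation $W/\sqrt n$. The prescribed $W_n$ balances the two.

The simplification relies on the weights being unrestricted, as they are in the original class. Our comparison network may have very large weights, and we make no claim about it away from the sample. Uniform approximation and weight-constrained estimation still call for constructions such as that of Nagler (2026). Like the original theorem, the result concerns dictionary-generated subspaces and does not cover optimization over all semi-orthogonal bases.

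## AI Use Statement

This paper, including its proofs, was written by an AI model. It has not been formally verified or refereed.

## A Proofs

### A.1 Conditions for Theorem 1

We keep the numbering of Anonymous (2027) and retain only what the proof uses. Put $q=\lceil\alpha\rceil-1$. The Hölder ball $\mathcal H^\alpha(C_g)$ consists of the functions on $\mathbb R^s$ whose partial derivatives of orders $0,\dots,q$ are bounded by $C_g$, and whose derivatives of order $q$ are $(\alpha-q)$-Hölder with constant $C_g$.

**Condition 1** (Oracle support)**.** *The support $S_\star$ minimizes $M$ over $\mathcal A_s$.*

**Condition 2** (Loss and tails)**.** *Each $\ell(y,\cdot)$ is $L_\ell$-Lipschitz on $[-C_f,C_f]$, and $\mathbb E|\ell(Y,0)|<\infty$. Each coordinate $\zeta$ of $Q_{S_\star}^\top X$ satisfies $\Pr(|\zeta|>t)\le2e^{-t^2/\kappa^2}$ for all $t>0$.*

**Condition 3** (Smoothness)**.** *Some $g_\star\in\mathcal H^\alpha(C_g)$ with $\|g_\star\|_\infty\le C_f$ satisfies $\mathcal L_{S_\star}(g_\star)=M(S_\star)$.*

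**Condition 4** (Networks)**.** *The class is $\mathcal F_{n,s}=\mathcal F(L_n,r)$, with fixed width $r\ge s+6$ and $W_n$ parameters.*

**Condition 5** (Covariance)**.** *We have $\|\Sigma_X\|_{\rm op}\le C_\Sigma$ and $\|\widehat\Sigma_X-\Sigma_X\|_{\rm op}=O_p(\delta_n)$, where $\delta_n\to0$ is deterministic.*

The original conditions also ask for Gram eigenvalue bounds, a sub-exponential $\ell(Y,0)$, and sub-Gaussian tails on every support. None of these is needed. They leave the value of the fixed width implicit, but some lower bound is necessary, since a network of width one depends on a single linear form. The approximation result invoked there assumes $r\ge132\cdot2^s\lceil e^s\rceil\binom{s+q}{s}\max\{q+1,s^2\}$ (Kohler & Langer, 2021, Theorem 2(b) and Corollary 1). Condition 4 includes all such widths.

### A.2 Proof of Theorem 1

*Proof.* The lower bound follows from $\mathcal L_{\widehat S}(\widehat f)\ge M(\widehat S)\ge M(S_\star)$. For the upper bound, write $\mathbb P_n$ and $\mathbb P$ for sample and population averages, put $Z_i=Q_{S_\star}^\top X_i$, and define

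$$h_{S,f}(x,y)=\ell\{y,f(Q_S^\top x)\}-\ell\{y,g_\star(Q_{S_\star}^\top x)\},$$

$$D_n=\sup_{S\in\mathcal A_s,\,f\in\mathcal F_{n,s}}|(\mathbb P_n-\mathbb P)h_{S,f}|,\qquad E_n=\max_{S\in\mathcal A_s}|\widehat{\mathcal C}(P_S)-\mathcal C(P_S)|.$$

On every sample, the optimality of $(\widehat S,\widehat f)$ and the Lipschitz condition give

$$
\begin{aligned}
\mathcal L_{\widehat S}(\widehat f)-\mathcal L_{S_\star}(g_\star)
&\le\widehat{\mathcal L}_{\widehat S}(\widehat f)-\widehat{\mathcal L}_{S_\star}(g_\star)+D_n+2\lambda E_n\\
&\le\inf_{f\in\mathcal F_{n,s}}\{\widehat{\mathcal L}_{S_\star}(f)-\widehat{\mathcal L}_{S_\star}(g_\star)\}+D_n+2\lambda E_n\\
&\le L_\ell\inf_{f\in\mathcal F_{n,s}}\max_{i\le n}|f(Z_i)-g_\star(Z_i)|+D_n+2\lambda E_n.
\end{aligned}\tag{1}
$$

*First term.* Let $a=1+\max_i\|Z_i\|_\infty$. A union bound gives $\Pr(a>1+t)\le2ns\,e^{-t^2/\kappa^2}$, so $a=O_p(\sqrt{\log n})$. By Lemma 2 and $L_n\asymp W_n$, the first term is $O_p\{W_n^{-2\alpha/s}(\log n)^\gamma\}$.

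*Second term.* Since $\log n\lesssim W_n$, Lemma 4 and Markov's inequality give

$$D_n=O_p\big(W_n/\sqrt n+\sqrt{s\log K/n}\big).$$

*Third term.* The map $\Sigma\mapsto\|P_S\Sigma(I-P_S)\|_F$ is a seminorm. It is at most $\sqrt s\,\|\Sigma\|_{\rm op}$ because $P_S$ has rank $s$. With $\Delta=\|\widehat\Sigma_X-\Sigma_X\|_{\rm op}$, factoring the difference of squares gives

$$E_n\le s\Delta(2C_\Sigma+\Delta)=O_p(s\delta_n+s\delta_n^2).$$

Both $W_n^{-2\alpha/s}$ and $W_n/\sqrt n$ have order $n^{-\alpha/(2\alpha+s)}$, so (1) proves the first claim. Under the additional hypotheses, $\log K\lesssim\log n$ and $\lambda s\delta_n(1+\delta_n)\lesssim\sqrt{s\log n/n}$, which proves the second. □

### A.3 Approximation on the Sample

**Lemma 1** (One instruction is one layer)**.** *On any given finite set of inputs, a program with $p$ registers and at most $L$ instructions agrees with a network of depth $L$ and any prescribed width $r\ge p+3$.*

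*Proof.* Only finitely many states $\rho$ reach a given instruction. Choose $\eta>0$ so that $\phi+\eta<0$ at each of these states where $\phi<0$. Then choose $\Lambda$ so large that, at all of them, $\Lambda\ge\|\rho\|_\infty$ and $\Lambda|\phi+\eta|\ge\max(|\psi_1|,|\psi_2|)$. At these states,

$$\rho_j=\sigma(\rho_j+\Lambda)-\Lambda,\qquad \psi_i\,\mathbf 1\{\phi\ge0\}=\sigma\big(\Lambda(\phi+\eta)+\psi_i\big)-\sigma\big(\Lambda(\phi+\eta)\big).$$

The second identity holds because both arguments of $\sigma$ are nonnegative when $\phi\ge0$ and nonpositive otherwise. Its last unit is shared by $i=1,2$. The next state is therefore an affine function of $p+3$ ReLU units whose inputs are affine in $\rho$.

Compose these layers, merging adjacent affine maps. Pad the depth with instructions that do nothing, and the width with zero units. □

**Lemma 2** (Approximation on a finite set)**.** *Let $g\in\mathcal H^\alpha(C_g)$ with $\|g\|_\infty\le C_f$, and let $a\ge1$, $L\ge2$, and $r\ge s+6$. For every finite $\mathcal Z\subset(-a,a)^s$, there is $f\in\mathcal F(L,r)$ with*

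$$\max_{z\in\mathcal Z}|f(z)-g(z)|\le Ca^\alpha\Big(\frac{\log L}{L}\Big)^{2\alpha/s},$$

*where $C$ depends only on $s$, $\alpha$, and $C_g$.*

*Proof.* All constants in this proof depend only on $s,\alpha,C_g$. Change variables by $x_t=(z_t+a)/(2a)$, so that $x\in[0,1)^s$. The function $\tilde g(x)=g(z)$ lies in $\mathcal H^\alpha((2a)^\alpha C_g)$. Let $m\ge4$ be a power of $4$, and put

$$R=m^{s/2},\qquad b=\lceil\alpha\log_2m\rceil,\qquad \iota(x)=\sum_{t=1}^sm^{t-1}\lfloor mx_t\rfloor\in\{0,\dots,R^2-1\}.$$

Thus $\iota(x)$ numbers the grid cell of side $1/m$ that contains $x$.

*Local polynomials.* On each cell, the degree-$q$ Taylor polynomial of $\tilde g$ at the lower corner has error $O(a^\alpha m^{-\alpha})$. Its coefficients in the monomials $x^\nu$ are $O(a^\alpha)$, since the corner lies in the unit cube. Split the coefficients into positive and negative parts. This gives a scale $B=C_1a^\alpha$ and tables $c_{\nu,e}:\{0,\dots,R^2-1\}\to[0,1)$ such that

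$$\Big|\tilde g(x)-B\sum_{|\nu|\le q}\sum_{e=\pm1}e\,c_{\nu,e}(\iota(x))\,x^\nu\Big|\le Bm^{-\alpha}\qquad\text{on }[0,1)^s.\tag{2}$$

*The program.* We evaluate the sum with $s+3$ registers $(x,u,v,w)$, starting from $(x,0,0,0)$. Write $[u]_k=2^{-k}\lfloor2^ku\rfloor$ for truncation to $k$ binary digits. When $\xi$ is a constant or a coordinate of $x$, define the list of instructions

$$\mathrm{Mult}(k,\xi):\quad\text{for }l=1,\dots,k:\ \text{ if }u\ge2^{-l}\text{ then }(u,v)\leftarrow(u-2^{-l},\,v+2^{-l}\xi).$$

Started with $u\in[0,1)$, it removes the first $k$ digits of $u$ one at a time, and so adds $[u]_k\,\xi$ to $v$.

Fix one term $e\,c(\iota(x))x^\nu$ of (2). Pack its table into $R$ numbers, each a concatenation of $R$ blocks of $b$ digits:

$$\tau_i=\sum_{j=0}^{R-1}2^{-bj}\,[c(Ri+j)]_b\in[0,1),\qquad i=0,\dots,R-1.$$

> **Algorithm 1** Adding one term to $w$, starting with $v=0$
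>
> 1. **Locate.** For $t=1,\dots,s$: { $u\leftarrow x_t$; $\mathrm{Mult}(\log_2m,\,m^t)$ }.
> 2. **Load.** Set $u\leftarrow\tau_0$. For $l=1,\dots,R-1$: { if $v\ge R$ then $(u,v)\leftarrow(\tau_l,\,v-R)$ }.
> 3. **Shift.** Set $v\leftarrow bv$. Repeat $bR$ times the pair { if $v\ge1$ then $(u,v)\leftarrow(2u,\,v-1)$ }, { if $u\ge1$ then $u\leftarrow u-1$ }.
> 4. **Multiply.** For each of the $|\nu|$ factors $x_t$ of $x^\nu$: { $\mathrm{Mult}(b,x_t)$; $(u,v)\leftarrow(v,0)$ }.
> 5. **Add.** Set $w\leftarrow w+eu$.

To verify the algorithm, write $\iota(x)=Ri+j$ with $0\le i,j<R$.

- Step 1 gives $v=\sum_tm^t\lfloor mx_t\rfloor/m=\iota(x)$.
- In Step 2 the test succeeds exactly for $l\le i$, leaving $(u,v)=(\tau_i,j)$.
- Step 3 doubles $u$ modulo $1$ exactly $bj$ times and ends with $v=0$. This deletes the first $j$ blocks of $\tau_i$. Hence $[u]_b=[c(\iota(x))]_b$, and $|u-c(\iota(x))|\le2^{-b}$.
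- Each round of Step 4 replaces $(u,0)$ by $([u]_b\,x_t,0)$. As $x_t\in[0,1)$, this keeps $u\in[0,1)$ and increases the error in the partial product by at most $2^{-b}$.

Step 5 therefore adds the required term with error at most $(q+1)2^{-b}\le(q+1)m^{-\alpha}$, and $v=0$ again.

Run the algorithm for each of the $2\binom{s+q}{s}$ terms and return $Bw$. By (2), the output is within $C_2a^\alpha m^{-\alpha}$ of $g(z)$. Steps 2 and 3 have $O(bR)$ instructions and the others have $O(\log m)$. The total length is thus at most $C_3m^{s/2}\log m$, where we take $C_3\ge1$.

*Choice of grid.* Take the largest admissible $m$ with $C_3m^{s/2}\log m\le L$. If there is none, then $L$ is bounded by a constant and $f=0$ suffices. Otherwise $m\le L^2$, and maximality gives

$$L<C_3(4m)^{s/2}\log(4m)\le C_4m^{s/2}\log L.$$

Hence $m^{-\alpha}\le(C_4\log L/L)^{2\alpha/s}$. Lemma 1 with $p=s+3$ realizes the program on $\mathcal Z$ by a network of depth $L$ and width $r$. Clipping cannot increase the error, because $|g|\le C_f$. □

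### A.4 Counting Outputs on the Sample

**Lemma 3** (Sign patterns)**.** *Let $p_1,\dots,p_N$ be real polynomials of degree at most $D$ on $\mathbb R^W$. Then the vector $(\mathbf 1\{p_j(\theta)\ge0\})_{j\le N}$ takes at most $(2ND+1)^W$ values.*

*Proof.* Choose one witness $\theta$ for each value. After adding a sufficiently small positive constant to every $p_j$, the witnesses keep their patterns and no $p_j$ vanishes at a witness. Put $k=2ND+1$ and

$$\Pi=\prod_{j=1}^Np_j^2,\qquad G(\theta)=\Pi(\theta)-\varepsilon\sum_{i=1}^W\theta_i^{k+1},$$

with $\varepsilon>0$ so small that $G>0$ at every witness. Since $k+1$ is even and $\deg\Pi<k$, we have $G(\theta)\to-\infty$ as $\|\theta\|\to\infty$. Also, $G\le0$ wherever some $p_j$ vanishes.

For a witness with signs $e_j=\pm1$, the function $G$ therefore attains a positive maximum on the closed set $\{e_jp_j\ge0\text{ for all }j\}$. All these inequalities are strict at a maximizer, so it is a critical point of $G$ with the same pattern as the witness. We obtain a finite set $V$ of critical points, one for each pattern. On $V$,

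$$\theta_i^k=\frac{\partial_i\Pi(\theta)}{(k+1)\varepsilon},\qquad i=1,\dots,W.$$

The right side has degree less than $k$, so substituting it into a monomial divisible by $\theta_i^k$ lowers the total degree. By induction on degree, every polynomial agrees on $V$ with a combination of the $k^W$ monomials whose exponents are all below $k$. Polynomials interpolate every function on a finite set, so these monomials span $\mathbb R^V$. Hence $|V|\le k^W$. □

The last lemma uses our only two quoted results. Let $\epsilon_1,\dots,\epsilon_n$ be independent uniform signs, independent of the data. For a countable, uniformly bounded class of measurable functions $h$, symmetrization (van der Vaart & Wellner, 1996, Lemma 2.3.1) states that

$$\mathbb E\sup_h|(\mathbb P_n-\mathbb P)h|\le2\,\mathbb E\sup_h\Big|\frac1n\sum_{i=1}^n\epsilon_ih(X_i,Y_i)\Big|.\tag{3}$$

For a finite set $\mathcal V\subset[-H,H]^n$, the finite-class maximal inequality (Massart, 2000, Lemma 5.2) states that

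$$\mathbb E\max_{v\in\mathcal V}\Big|\frac1n\sum_{i=1}^n\epsilon_iv_i\Big|\le H\sqrt{\frac{2\log(2|\mathcal V|)}{n}}.\tag{4}$$

**Lemma 4** (Uniform deviation)**.** *Under Conditions 2–4, with $W=W_n$ and $H=2L_\ell C_f$, there is an absolute constant $C$ such that*

$$\mathbb ED_n\le CH\sqrt{\frac{W^2+W\log n+s\log K}{n}}.$$

*Proof.* Fix the sample and a support $S$. Let $\mathcal T$ be the grid of $n+1$ equally spaced points from $-C_f$ to $C_f$. We count the vectors obtained by rounding $(f(Q_S^\top X_i))_{i\le n}$ down to $\mathcal T$ as $f$ ranges over $\mathcal F_{n,s}$.

The network has $U=rL_n\le W$ hidden units. For each input $Q_S^\top X_i$ and each $\omega\in\{0,1\}^U$, replace $\sigma$ at unit $j$ by multiplication by $\omega_j$. The $U$ preactivations and the unclipped output then become polynomials in $\theta$ of degree at most $L_n+1\le W$. List these preactivations, together with the output minus $t$ for each $t\in\mathcal T$. Over all $i$ and $\omega$, the list has $N=n2^U(U+n+1)$ polynomials.

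Their sign pattern determines the rounded vector. Indeed, suppose we know which units in the first $l\ge0$ layers have nonnegative preactivation at input $i$. Any $\omega$ recording this information gives the true preactivations in layer $l+1$, whose signs are part of the pattern. Induction determines the true $\omega$, and the corresponding output polynomials then determine the rounded clipped output.

By Lemma 3, each support gives at most $(2NW+1)^W$ rounded vectors, and there are at most $K^s$ supports. Rounding the values of $f$ changes each $h_{S,f}(X_i,Y_i)$ by at most $H/n$ and leaves it in $[-H,H]$. All the vectors $(h_{S,f}(X_i,Y_i))_{i\le n}$ therefore lie, coordinatewise, within $H/n$ of a set $\mathcal V\subset[-H,H]^n$ with

$$\log(2|\mathcal V|)\le\log2+s\log K+W\log(2NW+1)\le s\log K+C'W(W+\log n).$$

By continuity and bounded convergence, the supremum defining $D_n$ may be restricted to rational $\theta$. Apply (3), and then (4) conditionally on the sample, to obtain

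$$\mathbb ED_n\le\frac{2H}{n}+2H\sqrt{\frac{2\{s\log K+C'W(W+\log n)\}}{n}}.$$

This is the stated bound. □
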